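# On the symmetry of Nash equilibria in first order $N$-player games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite horizon deterministic $N$-player games in distributed strategies. The initial positions are independent with compactly supported law $m_0$, and the couplings are $C^2$ in the state, with gradients that are Lipschitz in the measure. Let $\Lambda(m_0)$ be the supremum of $\int\Delta\phi\,dm_0$ over smooth convex $1$-Lipschitz functions $\phi$. Without monotonicity or smallness assumptions, we show that every Nash equilibrium is symmetric once $N>C\Lambda(m_0)$, and that this threshold is optimal up to the constant. If $\Lambda(m_0)$ is finite, as it is for bounded or $BV$ densities, games whose couplings are also Lasry–Lions monotone and suitably differentiable in the measure have exactly one equilibrium for large $N$. If it is infinite, some such game has asymmetric equilibria for every $N\ge2$.

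**AMS-Subject Classification:** 49N70, 49N80, 91A06, 91A16.

## 1. Introduction

This article asks whether the identical players of a large deterministic differential game have to behave identically in equilibrium. Mean field games (MFGs), introduced by Lasry and Lions [14] and by Huang, Malhamé and Caines [11], describe the limit of such games through one representative player. Fischer and Silva [8] observed that a similar description is available before passing to the limit. In their game, the initial positions are independent with law $m_0$, and strategies are *distributed*: each player observes only her own position. When $m_0$ has a density, the symmetric Nash equilibria correspond to the solutions of a system $(MFG_N)$ of just two first order PDEs, whatever the value of $N$. Their definition of equilibrium, however, allows different players to use different strategies. Does $(MFG_N)$ miss any equilibria?

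Some related facts are known. For ergodic games with non-degenerate noise, the differences between the players vanish as $N\to\infty$; see [14] and Feleqi [7]. Limit theorems for empirical measures, such as Lacker's [12], do not need symmetry and do not prove it. Cirant, Jackson and Redaelli [4] compare distributed, open-loop and closed-loop equilibria under semimonotonicity conditions, mostly with non-degenerate noise. The closest result for finite $N$ that we know of is due to Lam and Mészáros [13]. They prove uniqueness of distributed equilibria, which implies symmetry, with or without noise, under the convexity-type hypothesis of displacement semimonotonicity. In the setting of [8] there is neither noise nor convexity in the state. Value functions develop shocks, and optimal trajectories depend discontinuously on the costs.

Here we keep the second order assumptions of [8] on the costs and add one: the spatial gradients of the couplings are Lipschitz in the measure. The law $m_0$ is any compactly supported probability measure. The answer is governed by the number
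$$
\Lambda(m_0):=\sup\Big\{\int_{\mathbb R^d}\Delta\phi\,dm_0\ \Big|\ \phi\in C^\infty(\mathbb R^d)\text{ convex},\ |\nabla\phi|\le1\Big\}.\tag{1.1}
$$
Theorem 4.1 shows that all Nash equilibria are exactly symmetric when $N>C\Lambda(m_0)$, where $C$ depends on $m_0$ only through the radius of a ball containing its support. The horizon is arbitrary, and the MFG may have many equilibria, degenerate or not. Conversely, for $2\le N<\Lambda(m_0)/(8d)$, Theorem 5.2 gives a game with an asymmetric equilibrium, and the bounds on its data do not depend on $N$. The two theorems also estimate the size of the asymmetry for every $m_0$. For a density in $L^p$, $1<p<\infty$, it is $O(N^{1-p})$, and this exponent is optimal.

In dimension one, $\Lambda(m_0)=2\|m_0\|_{L^\infty}$. In general, $\Lambda(m_0)$ lies between the two sides of the sharp $L^1$ Sobolev inequality. It is finite for bounded densities and for $BV$ densities, but it can be infinite for a density belonging to every $L^p$ with $p<\infty$.

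We then turn to Lasry–Lions monotone couplings that are suitably differentiable in the measure. If $\Lambda(m_0)<\infty$, the $N$-player game has exactly one equilibrium for large $N$ (Theorem 5.1). If $\Lambda(m_0)=\infty$, there is a single monotone game with asymmetric equilibria for all $N\ge2$. Thus the finiteness of (1.1) characterizes both eventual symmetry and eventual uniqueness (Corollary 5.1).

The argument starts from a simple observation. Two players face the same opponents apart from each other, so their costs differ by at most a constant times $1/N$ times the distance between their strategies. Excluding asymmetric equilibria through the slope of a two-player best response is a known device for static games; see Hefti [10]. Our task is to control this slope across shocks, and Lemma 4.1 does so using second differences of the value function at the initial time. Related ideas appear in optimal transport, in the remainder estimate of Carlier [2] and in the integral bounds on subdifferentials of Carlier, Delalande and Mérigot [3].

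Section 2 describes the game, and Section 3 studies $\Lambda$. Symmetry is proved in Section 4. Section 5 treats uniqueness and symmetry breaking in monotone games, and ends with an example showing that the Lipschitz assumption cannot be dropped.

## 2. The $N$-player game

For a complete separable metric space $X$, let $\mathcal P_1(X)$ be the set of probability measures with finite first moment, endowed with the Monge–Kantorovich distance $d_1$. Push-forwards are denoted by $\sharp$. We write $B_r$ for the closed ball of radius $r$ centered at $0\in\mathbb R^d$, and $\mathbf e_1,\dots,\mathbf e_d$ for the canonical basis. Fix $T>0$, give $\Gamma:=C([0,T];\mathbb R^d)$ the uniform norm, and set $e_t(\gamma):=\gamma(t)$.

Throughout, $m_0$ is a probability measure supported in $B_R$, with $R>0$. The other data are $L:\mathbb R^d\times\mathbb R^d\to\mathbb R$ and $f,g:\mathbb R^d\times\mathcal P_1(\mathbb R^d)\to\mathbb R$. We use the following assumptions.

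**(A1)** (i) $L$ is of class $C^2$ and bounded from below, and for some $C_L>0$,
$$
L(\alpha,x)\le C_L(1+|\alpha|^2),\qquad|\partial_xL(\alpha,x)|\le C_L(1+|\alpha|^2),\qquad\partial^2_{\alpha\alpha}L(\alpha,x)\ge C_L^{-1}I_d .
$$
(ii) For $h=f,g$, the function $h$ is continuous, $h(\cdot,\mu)\in C^2(\mathbb R^d)$, and $\|h(\cdot,\mu)\|_{C^2}\le C_0$ for all $\mu$.

**(A2)** For $h=f,g$ and all $x,\mu,\mu'$, we have $|\nabla h(x,\mu)-\nabla h(x,\mu')|\le C_0\,d_1(\mu,\mu')$.

Assumption (A1) is the hypothesis on the costs in [8, Section 4]. A constant is called *structural* if it depends only on $d,T,R,L$ and $C_0$.

A *strategy* is a measure $m\in\mathcal P_1(\Gamma)$, concentrated on $W^{1,2}([0,T];\mathbb R^d)$, with $e_0\sharp m=m_0$ and $\int\|\dot\gamma\|_{L^2}^2dm<\infty$. It is *non-randomized* if, under $m$, the curve is a Borel function of its initial point. Given $N\ge2$ and a profile $\mathbf m=(m_1,\dots,m_N)$, player $i$ pays
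$$
\int_{\Gamma^N}\Big[\int_0^T\big(L(\dot\gamma_i,\gamma_i)+f(\gamma_i(t),\mu^i_t)\big)dt+g(\gamma_i(T),\mu^i_T)\Big]\otimes_{l=1}^Ndm_l(\gamma_l),\qquad\mu^i_t:=\frac1{N-1}\sum_{l\ne i}\delta_{\gamma_l(t)} .
$$

**Definition 2.1.** The profile $\mathbf m$ is a *Nash equilibrium* if no player can lower her cost by changing only her own strategy. Its *asymmetry* is $\operatorname{As}(\mathbf m):=\max_{i,j}d_1(m_i,m_j)$. It is *symmetric* if $\operatorname{As}(\mathbf m)=0$.

A *cost pair* $\theta=(F,G)$ consists of continuous functions $F:\mathbb R^d\times[0,T]\to\mathbb R$ and $G:\mathbb R^d\to\mathbb R$ such that $F(\cdot,t)$ and $G$ are $C^2$, with norm at most $C_0$. Set
$$
I_\theta(\gamma):=\int_0^T\big(L(\dot\gamma,\gamma)+F(\gamma(t),t)\big)dt+G(\gamma(T)),\qquad u_\theta(x):=\inf_{\gamma(0)=x}I_\theta(\gamma).
$$
A curve is *$\theta$-optimal* if $I_\theta(\gamma)=u_\theta(\gamma(0))$. A strategy concentrated on such curves is a *best response* to $\theta$. The cost of player $i$ equals $\int I_{\theta_i}dm_i$, where $\theta_i=(F_i,G_i)$ is the cost pair
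$$
F_i(x,t):=\int f(x,\mu^i_t)\otimes_{l\ne i}dm_l,\qquad G_i(x):=\int g(x,\mu^i_T)\otimes_{l\ne i}dm_l .
$$

For $h=f,g$, define
$$
h_N(x,\mu):=\int h\Big(x,\frac1{N-1}\sum_{l=2}^N\delta_{x_l}\Big)\otimes_{l=2}^Nd\mu(x_l),
$$
and let $H(\xi,x):=\sup_\alpha\{-\xi\cdot\alpha-L(\alpha,x)\}$. The system introduced in [8] is
$$
\begin{cases}-\partial_tu+H(\nabla u,x)=f_N(x,\rho(t)),\\ \partial_t\rho-\operatorname{div}\big(\partial_\xi H(\nabla u,x)\rho\big)=0,\\ u(\cdot,T)=g_N(\cdot,\rho(T)),\quad\rho(0)=m_0,\end{cases}\tag{$MFG_N$}
$$
with solutions understood as in [8, Section 4]. We collect the facts that we take from that paper.

**Proposition 2.1** ([8]). *Assume (A1).*

*(i) For every cost pair $\theta$, each $x\in\mathbb R^d$ is the initial point of a $\theta$-optimal curve, which can be chosen Borel measurably in $x$. All $\theta$-optimal curves are $V$-Lipschitz, for a structural constant $V$.*

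*(ii) A profile is a Nash equilibrium if and only if each $m_i$ is a best response to $\theta_i$. A symmetric equilibrium exists for every $N\ge2$.*

*(iii) If $m_0$ is absolutely continuous, symmetric equilibria $(m,\dots,m)$ are non-randomized and correspond, through $\rho(t)=e_t\sharp m$, to the solutions of $(MFG_N)$.*

For (i), see the proofs of Lemmas 2.1 and 4.1(i) in [8], which use only the stated bounds on $F$ and $G$, and also [1, Chapter 6]. The first part of (ii) follows from (i), and the second is [8, Proposition 2.1]. Strategies in [8] obey a fixed bound on $\|\dot\gamma\|_{L^2}$, but all optimal curves satisfy it, so the equilibria are the same. Assertion (iii) is in [8, Section 4.2].

**Lemma 2.1.** *Assume (A1)–(A2). For every profile and all $i\ne j$, the function $I_{\theta_i}-I_{\theta_j}$ is Lipschitz on $\Gamma$, with constant at most $\frac{(T+1)C_0}{N-1}d_1(m_i,m_j)$.*

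*Proof.* Let $(Y_i,Y_j)$ be an optimal coupling of $m_i$ and $m_j$. Let $Y_l\sim m_l$, $l\ne i,j$, be independent of each other and of this pair, and put $\Sigma_t:=\sum_{l\ne i,j}\delta_{Y_l(t)}$. Then
$$
\nabla F_i(x,t)-\nabla F_j(x,t)=\mathbf E\Big[\nabla f\Big(x,\frac{\Sigma_t+\delta_{Y_j(t)}}{N-1}\Big)-\nabla f\Big(x,\frac{\Sigma_t+\delta_{Y_i(t)}}{N-1}\Big)\Big].
$$
By (A2), this has norm at most $C_0d_1(m_i,m_j)/(N-1)$. The same holds for $\nabla G_i-\nabla G_j$, and the terms containing $L$ cancel in $I_{\theta_i}-I_{\theta_j}$. ∎

## 3. Concentration of the initial distribution

Let $\mathcal C$ be the set of convex $1$-Lipschitz functions on $\mathbb R^d$. By mollification, each of them is a uniform limit of smooth elements of $\mathcal C$. We need a version of (1.1) at scale $\varepsilon>0$:
$$
\Delta_\varepsilon\phi(x):=\sum_{k=1}^d\frac{\phi(x+\varepsilon\mathbf e_k)+\phi(x-\varepsilon\mathbf e_k)-2\phi(x)}{\varepsilon^2},\qquad\Lambda_\varepsilon(m_0):=\sup_{\phi\in\mathcal C}\int\Delta_\varepsilon\phi\,dm_0 .
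$$
We usually omit the argument $m_0$.

**Lemma 3.1.** *(i) We have $\Lambda_\varepsilon\le d\min\{\Lambda,2/\varepsilon\}$ and $\Lambda\le\liminf_{\varepsilon\to0}\Lambda_\varepsilon$.*

*(ii) The function $\varepsilon\mapsto\varepsilon\Lambda_\varepsilon$ is non-decreasing. It tends to $0$ as $\varepsilon\to0$ if and only if*
$$
\text{every convex function }\mathbb R^d\to\mathbb R\text{ is differentiable }m_0\text{-a.e.}\tag{3.1}
$$

*Proof.* (i) Clearly $0\le\Delta_\varepsilon\phi\le2d/\varepsilon$ for $\phi\in\mathcal C$. If $\phi$ is smooth, then
$$
\Delta_\varepsilon\phi=\sum_{k=1}^d\partial_{kk}\phi^k,\qquad\phi^k:=\int_{-1}^1(1-|s|)\,\phi(\cdot+s\varepsilon\mathbf e_k)\,ds\in\mathcal C.\tag{3.2}
$$
Since $\partial_{kk}\phi^k\le\Delta\phi^k$, we get $\Lambda_\varepsilon\le d\Lambda$. The last inequality holds because $\Delta_\varepsilon\phi\to\Delta\phi$ uniformly on $B_R$.

(ii) As $\varepsilon\downarrow0$, the number $\varepsilon\Delta_\varepsilon\phi(x)$ decreases to the sum over $k$ of the differences between the right and left $k$-th partial derivatives at $x$. By convexity, this limit vanishes exactly when $\phi$ is differentiable at $x$. Any finite convex function agrees on $B_{R+1}$ with a multiple of an element of $\mathcal C$. Hence (3.1) says that $\int\varepsilon\Delta_\varepsilon\phi\,dm_0\downarrow0$ for each $\phi\in\mathcal C$. The set $\{\phi\in\mathcal C\mid\phi(0)=0\}$ is compact for locally uniform convergence, so by Dini's theorem the convergence is then uniform in $\phi$. ∎

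Condition (3.1) is the one found by Gigli [9] to be necessary and sufficient in Brenier's theorem. The condition $\Lambda<\infty$ is a quantitative strengthening of it.

**Proposition 3.1.** *(i) If $m_0\in L^p$ with $1<p\le\infty$, then*
$$\Lambda_\varepsilon\le2d(2R)^{(d-1)(1-1/p)}\|m_0\|_{L^p}\,\varepsilon^{-1/p}.$$
*In particular, $\Lambda\le2d(2R)^{d-1}\|m_0\|_{L^\infty}$.*

*(ii) If $m_0\in BV(\mathbb R^d)$, then $\Lambda\le|Dm_0|(\mathbb R^d)$.*

*(iii) Let $d':=d/(d-1)\in(1,\infty]$. If $\Lambda<\infty$, then $m_0\in L^{d'}$ and*
$$\Lambda\ge d\,|B_1|^{1/d}\|m_0\|_{L^{d'}}\ge d/R.$$

*Proof.* Integrating (3.2) over $[-R,R]^d$ gives $\|\Delta_\varepsilon\phi\|_{L^1(B_R)}\le2d(2R)^{d-1}$. Together with $\Delta_\varepsilon\phi\le2d/\varepsilon$ and Hölder's inequality, this proves (i). Assertion (ii) is an integration by parts.

If $d=1$, then $\phi''$ can be any smooth non-negative function of integral $2$, so $\Lambda\ge2\|m_0\|_{L^\infty}$. For $d\ge2$ we follow the mass transport proof of the Sobolev inequality, which goes back to Gromov; see [5]. Let $\beta$ be an even mollifier and $\varrho:=m_0*\beta$. By the theorems of Brenier and McCann [15, Theorems 2.12 and 4.8], there is $\phi\in\mathcal C$ whose gradient sends the probability density proportional to $\varrho^{d'}$ to the uniform law on $B_1$. Its Alexandrov Hessian satisfies $\det D^2\phi=|B_1|\varrho^{d'}/\|\varrho\|^{d'}_{L^{d'}}$ a.e. on $\{\varrho>0\}$. The measure $\Delta\phi$ dominates the trace of this Hessian, so
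$$
\Lambda\ge\int\Delta(\phi*\beta)\,dm_0=\int\varrho\,d(\Delta\phi)\ge d\int\varrho\,(\det D^2\phi)^{1/d}dx=d\,|B_1|^{1/d}\|\varrho\|_{L^{d'}} .
$$
Let $\beta$ tend to $\delta_0$ and use weak compactness in $L^{d'}$. The last inequality in (iii) follows from $1\le\|m_0\|_{L^{d'}}|B_R|^{1/d}$. ∎

For instance, $\Lambda=d/\sigma$ for the uniform law on a ball of radius $\sigma$. If $d\ge2$ and $m_0$ is proportional to $|x|^{-a}$ on $B_1$, with $0\le a<d$, then $\Lambda$ is finite exactly when $a<d-1$.

**Remark 3.1.** Finiteness of $\Lambda$ cannot be tested on one convex hypersurface at a time. Let $d=2$. By [6], the open unit disc contains $2^n$ points with no three collinear and no $n+2$ in convex position. Let $U_n\subset B_1$ be the union of disjoint discs of radius $r_n\le2^{-n}$ around them, with $r_n$ so small that this property survives any choice of one point in each disc. The boundary of a convex body meets $U_n$ in a set of length at most $2\pi(n+1)r_n$. Thus the integrable function $\varrho:=\sum_nn^{-3}r_n^{-1}\mathbf 1_{U_n}$ has uniformly bounded integrals along all such boundaries. However, $\|\varrho\|_{L^2}^2\ge\pi n^{-6}2^n$ for every $n$, so $\Lambda=\infty$ when $m_0$ is proportional to $\varrho$.

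## 4. Symmetry of Nash equilibria

We first show that an almost optimal curve is close to every optimal one, unless the value function has large second differences at the initial point.

**Lemma 4.1.** *Assume (A1). There is a structural constant $C$ such that, for every cost pair $\theta$, some $\phi\in\mathcal C$ has the following property. If $x\in B_R$, $\gamma$ is $\theta$-optimal, $\eta$ is $V$-Lipschitz and $\gamma(0)=\eta(0)=x$, then*
$$
\|\eta-\gamma\|_\infty\le C\Big(\frac{I_\theta(\eta)-u_\theta(x)}{\varepsilon}+\varepsilon+\varepsilon\Delta_\varepsilon\phi(x)\Big)\qquad\forall\,\varepsilon\in(0,1].\tag{4.1}
$$

*Proof.* Write $I=I_\theta$ and $u=u_\theta$. All constants below are structural. For a $V$-Lipschitz curve $\eta$ starting at a point $z\in B_{R+1}$, define the adjoint state and the Euler–Lagrange residual by
$$
q_\eta(t):=\nabla G(\eta(T))+\int_t^T\big(\partial_xL(\dot\eta,\eta)+\nabla F(\eta(s),s)\big)ds,\qquad r_\eta:=\partial_\alpha L(\dot\eta,\eta)+q_\eta .
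$$
After an integration by parts, the first variation of $I$ at $\eta$ in a Lipschitz direction $\zeta$ is
$$q_\eta(0)\cdot\zeta(0)+\int_0^Tr_\eta\cdot\dot\zeta\,dt.$$
Given $|v|\le\varepsilon\le1$, choose $\zeta(0)=v$ and $\dot\zeta=-\varepsilon r_\eta/|r_\eta|$, with $\dot\zeta=0$ where $r_\eta=0$. The positions and velocities of the curves $\eta+s\zeta$, $s\in[0,1]$, stay in a fixed compact set. Taylor's formula therefore gives
$$
u(z+v)\le I(\eta+\zeta)\le I(\eta)+q_\eta(0)\cdot v-\varepsilon\|r_\eta\|_{L^1}+C\varepsilon^2.\tag{4.2}
$$

We construct $\phi$ first. Apply (4.2) to an optimal curve from $z\in B_{R+1}$, with $\varepsilon=|v|$, and let $p_z$ be the initial adjoint state of that curve. We obtain the usual semiconcavity estimate
$$u(z+v)\le u(z)+p_z\cdot v+C'|v|^2$$
for $|v|\le1$. Since $u$ and $p_z$ are bounded, it holds for all $v$ after enlarging $C'$. Hence $C'|\cdot|^2-u$ has, at every point of $B_{R+1}$, a supporting affine function of slope at most some constant $C''$. The supremum of these affine functions has the form $C''\phi$ with $\phi\in\mathcal C$, and it equals $C'|\cdot|^2-u$ on $B_{R+1}$. Consequently,
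$$
-\Delta_\varepsilon u\le C''\Delta_\varepsilon\phi\quad\text{on }B_R,\qquad0<\varepsilon\le1.\tag{4.3}
$$

Now let $x,\gamma,\eta$ be as in the statement, and set $E:=I(\eta)-u(x)$. Taking $v=0$ in (4.2) gives
$$
\|r_\eta\|_{L^1}\le E/\varepsilon+C\varepsilon.\tag{4.4}
$$
The same inequality for $\gamma$, with $\varepsilon\to0$, shows that $r_\gamma=0$. Adding (4.2) for $(\eta,v)$ to (4.2) for $(\gamma,-v)$, we find
$$
\big(q_\gamma(0)-q_\eta(0)\big)\cdot v\le E+2u(x)-u(x+v)-u(x-v)+2C\varepsilon^2 .
$$
Take $v=\pm\varepsilon\mathbf e_k$, with the sign that makes the left side non-negative, and sum over $k$. By (4.3),
$$
|q_\gamma(0)-q_\eta(0)|\le dE/\varepsilon+C''\varepsilon\Delta_\varepsilon\phi(x)+2dC\varepsilon.\tag{4.5}
$$

Finally, set $W:=|\eta-\gamma|+|q_\eta-q_\gamma|$. Since $\partial_\alpha L(\dot\eta,\eta)=r_\eta-q_\eta$ and $\partial_\alpha L(\dot\gamma,\gamma)=-q_\gamma$, uniform convexity yields, for a.e. $t$,
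$$
C_L^{-1}|\dot\eta-\dot\gamma|\le|\partial_\alpha L(\dot\eta,\eta)-\partial_\alpha L(\dot\gamma,\eta)|\le|r_\eta|+CW .
$$
Moreover, $|\dot q_\eta-\dot q_\gamma|\le C(|\dot\eta-\dot\gamma|+|\eta-\gamma|)$. Thus $\dot W\le C(W+|r_\eta|)$, and Gronwall's lemma gives $\sup W\le C(W(0)+\|r_\eta\|_{L^1})$. Estimate (4.1) now follows from (4.4) and (4.5). ∎

**Proposition 4.1.** *Assume (A1). There is a structural constant $C_1\ge1$ such that, whenever $m$ and $m'$ are best responses to the cost pairs $\theta$ and $\theta'$, we have $d_1(m,m')\le2C_1$ and*
$$
d_1(m,m')\le C_1\Big(\frac1\varepsilon\int_\Gamma(I_\theta-I_{\theta'})\,d(m'-m)+\varepsilon(1+\Lambda_\varepsilon)\Big)\qquad\forall\,\varepsilon\in(0,1].\tag{4.6}
$$

*Proof.* By disintegration, we can couple $\gamma\sim m$ and $\eta\sim m'$ so that $\gamma(0)=\eta(0)$. Then $\|\eta-\gamma\|_\infty\le2VT$, which gives the first bound. For the second, take expectations in (4.1) and note that
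$$
\mathbf E\big[I_\theta(\eta)-u_\theta(\eta(0))\big]=\int I_\theta\,d(m'-m)\le\int(I_\theta-I_{\theta'})\,d(m'-m),
$$
because $m'$ is a best response to $\theta'$. ∎

For $\lambda>0$, let
$$\varepsilon_*(\lambda):=\sup\{\varepsilon>0\mid\Lambda_\varepsilon(m_0)\ge\lambda\},\qquad\sup\emptyset:=0.$$
This function is non-increasing. We can now state our main result.

**Theorem 4.1.** *Assume (A1)–(A2). There is a structural constant $C$ such that every Nash equilibrium $\mathbf m$ of the $N$-player game has the following properties.*

*(i) If $N\ge C$, then $\operatorname{As}(\mathbf m)\le N\varepsilon_*(N/C)$.*

*(ii) If $N>C\Lambda(m_0)$, then $\mathbf m$ is symmetric and non-randomized, and it corresponds to a solution of $(MFG_N)$.*

*Proof.* Set $C_2:=\max\{1,2(T+1)C_0\}$ and $C:=8C_1^2C_2$. Suppose that $N\ge C$ and $D:=d_1(m_i,m_j)>0$. By Lemma 2.1 and Kantorovich–Rubinstein duality,
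$$
\int(I_{\theta_i}-I_{\theta_j})\,d(m_j-m_i)\le\frac{C_2D^2}N .
$$
Choose $\varepsilon:=2C_1C_2D/N$, which is at most $1$ because $D\le2C_1$. Then (4.6) gives
$$
D\le\frac D2+\frac{2C_1^2C_2D}{N}(1+\Lambda_\varepsilon).
$$
Dividing by $D$, we obtain $1+\Lambda_\varepsilon\ge2N/C$, hence $\Lambda_\varepsilon\ge N/C$. Therefore $D\le N\varepsilon\le N\varepsilon_*(N/C)$. This proves (i), which remains true for any larger $C$.

Suppose now that $N>C\max\{d,R/d\}\Lambda$. By Proposition 3.1(iii), $m_0$ is absolutely continuous and $N\ge C$. By Lemma 3.1(i), $\varepsilon_*(N/C)=0$. Thus $\mathbf m$ is symmetric, and Proposition 2.1(iii) completes the proof of (ii). ∎

**Corollary 4.1.** *Assume (A1)–(A2), and for each $N$ let $\mathbf m^N$ be a Nash equilibrium of the $N$-player game.*

*(i) If (3.1) holds, in particular if $m_0$ is absolutely continuous, then $\operatorname{As}(\mathbf m^N)\to0$.*

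*(ii) If $m_0\in L^p$ with $1<p<\infty$, then $\operatorname{As}(\mathbf m^N)=O(N^{1-p})$.*

*Both assertions are uniform over all equilibria and all games with the same $L$ and $C_0$.*

*Proof.* Let $\Lambda_\varepsilon\ge\lambda$. By Lemma 3.1, $\varepsilon\le2d/\lambda$ and $\lambda\varepsilon\le\varepsilon\Lambda_\varepsilon\le\frac{2d}\lambda\Lambda_{2d/\lambda}$. Under (3.1), it follows that $\lambda\varepsilon_*(\lambda)\to0$ as $\lambda\to\infty$. If $m_0\in L^p$, Proposition 3.1(i) gives $\varepsilon_*(\lambda)=O(\lambda^{-p})$. Apply Theorem 4.1(i). ∎

## 5. Monotone games

In this section we use the following additional assumption.

**(A3)** For $h=f,g$:

(i) $\int(h(x,\mu')-h(x,\mu))\,d(\mu'-\mu)(x)\ge0$ for all $\mu,\mu'\in\mathcal P_1(\mathbb R^d)$.

(ii) There is a function $K_h(x,\mu,y)$ such that $K_h$, $\partial_yK_h$ and $\partial_x\partial_yK_h$ are jointly continuous and
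$$
h(x,\mu')-h(x,\mu)=\int_0^1\!\!\int K_h\big(x,(1-s)\mu+s\mu',y\big)\,d(\mu'-\mu)(y)\,ds .
$$

### 5.1. Uniqueness of the Nash equilibrium

We first check that the averaged couplings $h_N$ are monotone up to a small quadratic error.

**Lemma 5.1.** *Assume (A1) and (A3), and let $Q$ be a closed ball. There are numbers $\kappa_N\to0$ such that, for $h=f,g$ and all $\mu,\mu'\in\mathcal P_1(Q)$,*
$$
\int\big(h_N(x,\mu')-h_N(x,\mu)\big)\,d(\mu'-\mu)(x)\ge-\kappa_N\,d_1(\mu,\mu')^2 .
$$

*Proof.* Set $\nu:=\mu'-\mu$, $\mu_s:=\mu+s\nu$ and $n:=N-1$. Apply (A3)(i) to $\mu_s$ and $\mu_{s'}$, divide by $(s'-s)^2$ and let $s'\to s$. This gives
$$
\iint K_h(x,\mu_s,y)\,d\nu(x)\,d\nu(y)\ge0.\tag{5.1}
$$
Let $Z_2,\dots,Z_n$ be independent with law $\mu_s$, and put
$$\hat\mu^y:=\frac1n\Big(\delta_y+\sum_{l=2}^n\delta_{Z_l}\Big),\qquad\Psi(x,y):=n\,h(x,\hat\mu^y).$$
Differentiating the product measure in the definition of $h_N$, we get
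$$
\frac d{ds}\int h_N(x,\mu_s)\,d\nu(x)=\mathbf E\iint\Psi(x,y)\,d\nu(x)\,d\nu(y).\tag{5.2}
$$
By (A3)(ii), applied to $\hat\mu^y$ and $\hat\mu^{y'}$ with $y'\to y$, we have $\partial_y\Psi(x,y)=(\partial_yK_h)(x,\hat\mu^y,y)$.

For $\Phi:=\Psi-K_h(\cdot,\mu_s,\cdot)$, two applications of Kantorovich–Rubinstein duality give
$$\Big|\iint\Phi\,d\nu\,d\nu\Big|\le\sup_{Q\times Q}|\partial_x\partial_y\Phi|\;d_1(\mu,\mu')^2.$$
In view of (5.1), the quantity (5.2) is therefore at least
$$
-d_1(\mu,\mu')^2\ \mathbf E\sup_{x,y\in Q}\big|(\partial_x\partial_yK_h)(x,\hat\mu^y,y)-(\partial_x\partial_yK_h)(x,\mu_s,y)\big| .
$$
This expectation tends to $0$ as $N\to\infty$, uniformly in $\mu_s\in\mathcal P_1(Q)$. Indeed, $\partial_x\partial_yK_h$ is uniformly continuous on the compact set $Q\times\mathcal P_1(Q)\times Q$. Also, $\mathbf E\sup_yd_1(\hat\mu^y,\mu_s)\to0$ uniformly, as one sees by partitioning $Q$ into finitely many small cells and applying Chebyshev's inequality to each. Integrating over $s\in[0,1]$ concludes the proof. ∎

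**Theorem 5.1.** *Assume (A1)–(A3) and $\Lambda(m_0)<\infty$. For all sufficiently large $N$, the $N$-player game has exactly one Nash equilibrium.*

*Proof.* By Proposition 2.1 and Theorem 4.1, it suffices to compare two symmetric equilibria, with common strategies $m$ and $m'$. The cost pair of the first is $\theta=(f_N(\cdot,e_t\sharp m),g_N(\cdot,e_T\sharp m))$, and $\theta'$ is defined likewise. Suppose that $D:=d_1(m,m')>0$. Lemma 5.1, with $Q=B_{R+VT}$, gives
$$
\int(I_\theta-I_{\theta'})\,d(m'-m)\le(T+1)\kappa_ND^2 .
$$
Use (4.6) with $\Lambda_\varepsilon\le d\Lambda$ and $\varepsilon:=D/(2C_1(1+d\Lambda))\le1$. We obtain $1\le4C_1^2(T+1)(1+d\Lambda)\kappa_N$, which is false for large $N$. ∎

### 5.2. Symmetry breaking

From now on, $L(\alpha,x)=|\alpha|^2/2$ and $f=0$. Set $S:=4R+8$. Fix $\Theta\in C^\infty(\mathbb R)$ with $\Theta(s)=s$ on $[-S,S]$, $|\Theta|\le2S$, $|\Theta'|\le1$ and $\Theta'$ compactly supported. Let $M\in C^2(\mathbb R^d)$ have bounded Hessian, with $|M(0)|\le1$ and $|\nabla M|\le1$. Given an index $k$ and a number $|c|\le R+2$, define
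$$
g(y,\mu):=\frac1T\Big[-\Theta(M(y))+\frac14\,\Theta(y_k-c)\int w\,d\mu\Big],\qquad w(y):=\Theta(y_k-c).\tag{5.3}
$$
This game satisfies (A1)–(A3), with $C_0$ depending only on $d,R,T$ and $\|D^2M\|_\infty$. In particular, the integral in (A3)(i) equals $\frac1{4T}(\int w\,d(\mu'-\mu))^2$.

Player $i$ is affected by the others only through the number
$$
a_i:=\frac1{4(N-1)}\sum_{j\ne i}\int w\,d(e_T\sharp m_j)\in[-S/2,S/2].
$$
Her optimal curves from $x\in B_R$ have constant velocity, and their endpoints minimize
$$y\mapsto\tfrac12|y-x|^2-\Theta(M(y))+a_i\Theta(y_k-c).$$
Compare this with the function obtained by replacing $\Theta$ with the identity. The minimizers of both lie in the ball $|y-x|\le1+S/2$. On this ball the two functions coincide, because $|M(y)|\le S$ and $|y_k-c|\le S$ there. The optimal endpoints are therefore the minimizers of
$$
y\mapsto\tfrac12|y-z|^2-M(y),\qquad z:=x-a_i\mathbf e_k.\tag{5.4}
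$$

In all our examples, for each value of $a_i$ this minimizer is unique for $m_0$-a.e. $x$. Denote it by $Y(z)$, and set
$$
b(a):=\int w\big(Y(x-a\mathbf e_k)\big)\,dm_0(x)\in[-S,S],\qquad|a|\le S/2 .
$$
Then every solution $(a_1,\dots,a_N)\in[-S/2,S/2]^N$ of
$$
4(N-1)\,a_i=\sum_{j\ne i}b(a_j),\qquad i=1,\dots,N,\tag{5.5}
$$
defines a non-randomized Nash equilibrium. Since $w$ is $1$-Lipschitz, this equilibrium satisfies
$$
d_1(m_i,m_j)\ge|b(a_i)-b(a_j)|.\tag{5.6}
$$

Our main choice of $M$ is the Moreau envelope of a function $\phi\in\mathcal C\cap C^1$ with $\phi(0)=0$:
$$M(y):=\min_z\{\phi(z)+\tfrac12|y-z|^2\}.$$
Here $|M(0)|\le1/2$, and $\nabla M=\mathrm{id}-(\mathrm{id}+\nabla\phi)^{-1}$ is bounded by $1$ and $1$-Lipschitz. Thus $M$ is admissible as soon as it is $C^2$, and it is smooth when $\phi$ is. The only critical point of (5.4) is $Y(z)=z+\nabla\phi(z)$. With $\bar x_k:=\int x_k\,dm_0$, we get
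$$
b(a)=\bar x_k-c-a+P(a),\qquad P(a):=\int\partial_k\phi(x-a\mathbf e_k)\,dm_0(x).\tag{5.7}
$$
The function $P:\mathbb R\to[-1,1]$ is continuous and non-increasing.

**Theorem 5.2.** *(i) Let $N\ge2$ and $\Lambda_\varepsilon(m_0)\ge8dN$. There is a smooth game satisfying (A1)–(A3), with $L=|\alpha|^2/2$ and $C_0$ depending only on $d,R,T$, which has a non-randomized Nash equilibrium $\mathbf m$ with $\operatorname{As}(\mathbf m)\ge4N\varepsilon$. In particular, such a game with an asymmetric equilibrium exists whenever $2\le N<\Lambda(m_0)/(8d)$.*

*(ii) If $\Lambda(m_0)=\infty$, there is a single game satisfying (A1)–(A3) which has an asymmetric non-randomized Nash equilibrium for every $N\ge2$.*

*Proof.* (i) There are a smooth $\phi\in\mathcal C$ with $\phi(0)=0$ and an index $k$ such that
$$
(8N-10)\varepsilon^2<\int\big(\phi(x+\varepsilon\mathbf e_k)+\phi(x-\varepsilon\mathbf e_k)-2\phi(x)\big)dm_0\le\varepsilon\big(P(-\varepsilon)-P(\varepsilon)\big),
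$$
where the second inequality follows from convexity. As $P$ is continuous and bounded, there is $s>\varepsilon$ with $P(-s)-P(s)=(8N-10)s$. Necessarily $s\le1/3$. Choose $c:=\bar x_k+P(-s)-3s$, so that $|c|\le R+2$. By (5.7),
$$
b(-s)=4s,\qquad b(s)=4s-8(N-1)s .
$$
Hence $(s,-s,\dots,-s)$ solves (5.5), and (5.6) gives $\operatorname{As}(\mathbf m)\ge8(N-1)s\ge4N\varepsilon$. The last assertion of (i) follows from Lemma 3.1(i).

(ii) We superpose test functions from (1.1), localizing them so that $M$ remains $C^2$. Formula (1.1) defines a monotone and subadditive function of the measure. By compactness, there is a point $x_0$ such that the restriction of $m_0$ to every ball around $x_0$ has infinite $\Lambda$. For $l\ge1$, choose a smooth $\psi_l\in\mathcal C$ with
$$\psi_l(x_0)=0,\qquad\int_{\{|x-x_0|<1/l\}}\Delta\psi_l\,dm_0\ge2^l.$$
Let $\vartheta_r$ be a smooth even convex function with $\vartheta_r(t)=|t|$ for $|t|\ge r$, and set
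$$
\chi_l(x):=4|x-x_0|-\frac6l,\qquad\phi_l:=\frac12\big(\psi_l+\chi_l+\vartheta_{1/l}(\psi_l-\chi_l)\big).
$$
The map $(a,a')\mapsto\frac12(a+a'+\vartheta_r(a-a'))$ is convex, and its partial derivatives are non-negative with sum $1$. Hence $\phi_l$ is convex and $4$-Lipschitz. It equals $\psi_l$ for $|x-x_0|\le1/l$ and $\chi_l$ for $|x-x_0|\ge3/l$, and it is smooth.

Up to an additive constant ensuring $\phi(0)=0$, define
$$
\phi(x):=\frac15\Big[\big(1+|x-x_0|^{3/2}\big)^{2/3}+\sum_{l\ge1}2^{-l}\phi_l(x)\Big].
$$
The first term in the bracket belongs to $\mathcal C\cap C^1$, and all eigenvalues of its Hessian tend to $+\infty$ as $x\to x_0$. Thus $\phi\in\mathcal C\cap C^1$, and $(I_d+D^2\phi(x))^{-1}\to0$ as $x\to x_0$. Here $\phi$ is smooth away from $x_0$, since locally all but finitely many $\phi_l$ equal $\chi_l$. The Lipschitz map $(\mathrm{id}+\nabla\phi)^{-1}$ is consequently smooth except at one point, where its derivative has limit $0$. It is therefore $C^1$, and $M\in C^2$.

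By the choice of $\psi_l$, there is an index $k$ with $\sum_l2^{-l}\int\partial_{kk}\phi_l\,dm_0=\infty$. Take $c:=\bar x_k+P(0)$, so that $b(0)=0$. Each term in the definition of $\phi$ contributes a non-negative amount to $(P(0)-P(a))/a$. Fatou's lemma then yields
$$
\lim_{a\to0}\frac{-b(a)}a=+\infty.\tag{5.8}
$$

The game is now fixed. Given $N\ge2$, we look for a solution $(s',s,\dots,s)$ of (5.5). The equation of the first player is $s'=b(s)/4$, and the remaining equations reduce to
$$
\Xi(s):=(N-2)b(s)+b\big(b(s)/4\big)-4(N-1)s=0 .
$$
For small $s>0$, (5.8) gives $s'\le-s$. Applying it again at $s'$, we find $\Xi(s)\ge b(s')-8N|s'|>0$. On the other hand, $\Xi(S/2)\le(N-1)S-2(N-1)S<0$. Hence $\Xi$ vanishes at some $s\in(0,S/2)$. Since $b$ is strictly decreasing, $s'<0<s$, and the equilibrium is asymmetric by (5.6). ∎

Combining Theorems 4.1, 5.1 and 5.2, we obtain the announced characterization.

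**Corollary 5.1.** *Let $T>0$, and let $m_0$ be a compactly supported probability measure on $\mathbb R^d$. The following assertions are equivalent.*

*(i) $\Lambda(m_0)<\infty$.*

*(ii) For every game satisfying (A1)–(A2), all Nash equilibria are symmetric when $N$ is large enough.*

*(iii) For every game satisfying (A1)–(A3), the Nash equilibrium is unique when $N$ is large enough.*

*If $d=1$, they hold if and only if $m_0$ has a bounded density.*

**Remark 5.1.** Consider all games satisfying (A1)–(A2) with the $L$ and $C_0$ of Theorem 5.2(i). For $N\ge C$, the supremum of the asymmetries of their equilibria lies between $4N\varepsilon_*(8dN)$ and $N\varepsilon_*(N/C)$. It tends to zero if and only if (3.1) holds. Indeed, if (3.1) fails, then $\varepsilon\Lambda_\varepsilon\ge\kappa>0$ for all $\varepsilon$, and we may take $\varepsilon=\kappa/(8dN)$ in Theorem 5.2(i).

We end with two explicit examples in which $b$ is odd. In that case, if $s\in(0,S/2]$ solves
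$$
4(N-1)s=-b(s),\tag{5.9}
$$
then every vector in $\{-s,0,s\}^N$ with zero sum solves (5.5). This gives exponentially many equilibria.

**Example 5.1.** In (5.3), take $M(y)=\vartheta_{1/4}(y_1)$, $k=1$ and $c=0$. These data are $C^\infty$ and independent of $N$. For $z_1\ne0$, the minimizer of (5.4) is $Y(z)=z+\operatorname{sgn}(z_1)\mathbf e_1$. Indeed, this point minimizes $\frac12|y-z|^2-|y_1|$, with value below $-1/2$, whereas (5.4) is at least $-1/4$ where $|y_1|\le1/4$.

Suppose that $m_0$ has a density on $[-1,1]^d$ which is even in $x_1$. Then $b$ is odd and $b(s)=-s-m_0(\{|x_1|<s\})$ for $s>0$. Equation (5.9) becomes
$$(4N-5)s=m_0(\{|x_1|<s\}).$$

For the density proportional to $|x_1|^{-1/q}$, $q>1$, we find $s=(4N-5)^{-q}$. The asymmetry is at least $8(N-1)(4N-5)^{-q}$. Since this density belongs to $L^p$ for every $p<q$, the exponent in Corollary 4.1(ii) cannot be improved.

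For the density proportional to $\log(1/|x_1|)$, we find $s=e^{6-4N}$. Thus a fixed smooth monotone game, with initial density in every $L^p$, $p<\infty$, has asymmetric equilibria for all $N\ge2$.

**Example 5.2.** Assumption (A2) cannot be removed from Theorem 4.1. Let $d=1$, $R=\pi$, $M=0$ and $c=0$, and take
$$
m_0(x)=\frac1{2\pi}\Big(1+\sum_{l\ge1}2^{-l}\cos(4^lx)\Big)\mathbf 1_{[-\pi,\pi]}(x).
$$
This density is bounded, so $\Lambda<\infty$. In (5.3), replace $w$ by $w(y)=\sum_{l\ge1}2^{-l}\sin(4^ly)$. Assumption (A1) and the derivation of (5.5) remain valid, with $Y(z)=z$ and
$$b(a)=-\frac12\sum_{l\ge1}4^{-l}\sin(4^la).$$
For $a>0$, each term of $\sum_l\sin(4^la)/(4^la)$ with $4^la\le1$ is at least $1/2$, and the other terms add up to at least $-4/3$. Hence (5.8) holds. As $b$ is continuous and $|b|\le1/6$, equation (5.9) has a solution $s\in(0,S/2]$ for every $N\ge2$. Players with $a_i=\pm s$ move from $x$ to $x\mp s$, so the resulting equilibria are asymmetric.
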